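# Convex Tubes Are Exponentially Harder than Nonconvex Tubes in Robust Nonlinear MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of restricting tube model predictive control to convex cross-sections when the dynamics are nonlinear. We fix the state dimension $n\ge2$, allow a robustness margin $\varepsilon$, and set $M=\varepsilon^{-(n-1)/2}$. With unrestricted cross-sections, a robust tube can be found in time polynomial in $1/\varepsilon$. With convex cross-sections, deciding whether a tube exists is PSPACE-complete, already for one fixed polynomial system in the plane. The problem is solvable in time $2^{O(M)}$, which is optimal under the exponential time hypothesis. The shortest convex tube may need $2^{cM}$ steps where a nonconvex one needs $O(\log(1/\varepsilon))$. We also show, for every system satisfying a local curvature condition, that the number of convex programs needed to describe tube propagation within $\varepsilon$ is exponential in $M$. Finally, choosing the template and the convex directional bounds of a configuration-constrained controller is NP-hard for planar control-affine systems with one input.

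**Keywords:** Nonlinear predictive control; Robust control; Invariant sets; Convex optimization; Computational complexity.

## 1 Introduction

Tube model predictive control (MPC) enforces constraints under uncertainty by predicting sets of states, and these sets are almost always taken to be convex [4,10]. For linear difference inclusions this loses nothing, because the convex hulls of the sections of a tube form a tube again. Configuration-constrained polytopes turn tube optimization into a convex program [19], and Houska, Müller and Villanueva have shown that suitable templates approximate all convex sets to any accuracy [8].

For nonlinear systems, difference-of-convex (DC) decompositions supply convex upper bounds on the dynamics. They have been used to compute convex invariant sets [7] and to solve tube problems by successive convexification [6,11]. Badalamenti, Borja-Conde, Fele, Alamo and Limon [1] combine fixed DC bounds with configuration-constrained polytopes and obtain a robust nonlinear controller from a single convex program. Its conservatism depends on the template, the decomposition and the linearization points. The first is found by a nonconvex program, and the systematic choice of the other two is left open. This raises the question of whether better choices, or a moderate number of convex programs, can make convex tubes as complete for nonlinear systems as they are for linear ones.

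Known complexity results do not settle this question. Those surveyed in [3] mostly concern exact answers or growing dimension. Verifying control invariance of a given polytope is coNP-complete when the dimension is part of the input [18]. The existence of exact polyhedral invariants of programs is undecidable [13,14]. Robust reachability reaches PSPACE when perturbations are exponentially small [2]. In fixed dimension and with a polynomially small margin, by contrast, robust control problems are solved in polynomial time by gridding [15,17].

This paper shows that, in this last regime, the convexity of the sections is itself a source of intractability. Let $M=\varepsilon^{-(n-1)/2}$, where $n$ is the state dimension and $\varepsilon$ the margin.

1. For every system satisfying a local curvature condition, between $2^{cM}$ and $2^{CM}$ convex programs are needed to describe one-step propagation within $\varepsilon$ (Theorem 1). This holds for all templates and all convex bounds, and it applies to the Duffing oscillator of [1].
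2. The existence of a convex tube is PSPACE-complete, and that of a convex robust control invariant set is NP-complete. Both the running time and the prediction horizon are exponential in $M$, with matching upper and lower bounds. The lower bound on time assumes the exponential time hypothesis, and the one on the horizon is unconditional (Theorem 2).
3. The offline design of a configuration-constrained controller is NP-hard for planar single-input control-affine systems (Theorem 3).

Three tools come from earlier work. The upper bounds rest on Bronshtein's entropy estimate for convex sets [5]. Theorem 1 uses the midpoint argument of Lubin, Vielma and Zadik [12]. Placing discrete states on a parabola, so that they can be told apart from their convex combinations, is a device of Monniaux [13]. Here, convex combinations are used to make input choices at different states mutually exclusive.

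Section 2 fixes the setting. Section 3 counts convex certificates, and Section 4 treats the complexity of tube synthesis. Section 5 discusses an example and Section 6 concludes.

*Notation:* $|\cdot|$ is the Euclidean norm, $\mathbb B$ the unit ball of the maximum norm, and $e_i$ the $i$-th basis vector. Sums of sets are Minkowski sums, and $X\ominus Y=\{x\mid x+Y\subseteq X\}$. Constants $c,C>0$ and those implicit in $O(\cdot)$ are independent of $\varepsilon$.

## 2 Problem Formulation

### 2.1 Uncertain Nonlinear Systems

We study
$$x^+=f(x,u,\theta)+w,\qquad \theta\in\Theta,\quad w\in\mathbb W,\tag{1}$$
with constraints $x\in\mathbb X\subset\mathbb R^n$, $n\ge2$, and $u\in\mathbb U$. The four sets are nonempty polytopes. The map $f$ is $L$-Lipschitz in the maximum norm on a cube containing $\mathbb X\times\mathbb U\times\Theta$. All systems constructed below are $C^2$, and hence DC. We write $\omega(c)=\max_{w\in\mathbb W}c^\top w$ and $M=M(\varepsilon)=\varepsilon^{-(n-1)/2}$.

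### 2.2 Robust Control Tubes

For $\varepsilon\ge0$, write $X^+\in\mathcal F_\varepsilon(X)$ if every $x\in X$ has an input $u\in\mathbb U$ with
$$f(x,u,\Theta)+\mathbb W+\varepsilon\mathbb B\subseteq X^+ .$$

**Definition 1 (Tubes with margin).** An *$\varepsilon$-tube* of horizon $N$ from $x_0$ to $\Omega$ is a sequence of compact sets $X_0,\dots,X_N\subseteq\mathbb X$ with $x_0\in X_0$, $X_{k+1}\in\mathcal F_\varepsilon(X_k)$ and $X_N\subseteq\Omega$. It is *convex* if all $X_k$ are convex. A compact set $X\subseteq\mathbb X$ is *$\varepsilon$-robust control invariant* ($\varepsilon$-RCI) if $X\in\mathcal F_\varepsilon(X)$.

The terminal set $\Omega$ is always an $\varepsilon$-RCI polytope. A tube MPC scheme with convex sections and terminal set $\Omega$ can be feasible at $x_0$ only if a convex $0$-tube exists, whatever its parameterization.

**Definition 2 (Synthesis problems).** In *Convex Tube*, one must answer yes if there is a convex $\varepsilon$-tube from $x_0$ to $\Omega$, of any horizon, and no if there is no convex $0$-tube. In *Convex Invariance*, one must answer yes if a convex $\varepsilon$-RCI set contains $x_0$, and no if no convex $0$-RCI set does. In the remaining cases either answer is allowed.

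The dimensions, $L$ and a cube containing all the sets are fixed. An instance lists the integer $1/\varepsilon$ in unary, the rational point $x_0$, and the rational vertices of the polytopes. It also lists the values of $f$, to accuracy $\varepsilon/8$, on a grid of mesh $\varepsilon/(8L)$. This table has size polynomial in $1/\varepsilon$.

### 2.3 Configuration-Constrained Polytopes

A template consists of a matrix $F$ with rows $F_l$, a polyhedral cone $\mathcal E$, and matrices $W_j$ such that
$$X(y):=\{x\mid Fx\le y\}=\operatorname{conv}\{W_jy\}_j\qquad\text{for }y\in\mathcal E .$$
Consequently $X(\tfrac12(y+y'))=\tfrac12(X(y)+X(y'))$ on $\mathcal E$.

A *convex directional bound* is a convex function $\widetilde f_l\ge F_lf$ on $\mathbb X\times\mathbb U\times\Theta$. Let $\theta_k$ be the vertices of $\Theta$. The propagation condition of [1, §3] is
$$\widetilde f_l(W_jy,u_j,\theta_k)+\omega(F_l^\top)\le y_l^+,\qquad W_jy\in\mathbb X,\qquad u_j\in\mathbb U,\qquad y,y^+\in\mathcal E,\tag{2}$$
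for all $j,k,l$. It is convex in $(y,(u_j),y^+)$, and it implies $X(y^+)\in\mathcal F_0(X(y))$ by interpolation of the vertex inputs. In [1] the bounds come from a DC decomposition, but only their convexity and the inequality $\widetilde f_l\ge F_lf$ are used.

### 2.4 Finite Families of Convex Sets

The next lemma is Bronshtein's upper bound [5]. We include a proof because we need an effective version.

**Lemma 1.** *Fix a cube. For $0<\delta\le1$ there is a family $\mathcal N_\delta$ of polytopes such that every nonempty compact convex subset $K$ of the cube satisfies $K\subseteq P\subseteq K+\delta\mathbb B$ for some $P\in\mathcal N_\delta$. Its members are indexed by strings of $O(M(\delta))$ bits, from which they can be computed in time polynomial in $1/\delta$.*

**Proof.** Take the cube to be $\mathbb B$, and let $\Sigma$ be the boundary of $3\mathbb B$. The function $D(z)=\operatorname{dist}(z,K)$ is convex and at least $1$ on $\Sigma$. Bounding $D(z\pm e)$ by the distance to the projection of $z$ on $K$ gives
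$$0\le D(z+e)+D(z-e)-2D(z)\le|e|^2,\qquad z\in\Sigma .$$
On each facet of $\Sigma$, take a grid of mesh $\gamma$, with $1/\gamma\in\mathbb N$, and round $D$ to multiples of $\gamma^2$ at its nodes. Along a grid line, each rounded value is determined by the previous two up to six possibilities. Hence $O(\gamma^{-(n-1)}+\gamma^{-(n-2)}\log(1/\gamma))=O(\gamma^{-(n-1)})$ bits encode all values. Multilinear interpolation recovers $D$ on $\Sigma$ within $n\gamma^2$.

For $x\in2\mathbb B$,
$$\operatorname{dist}(x,K)=\max\Big\{0,\ \max_{z\in\Sigma}\big(D(z)-|x-z|\big)\Big\}.$$
One inequality is the triangle inequality. For the other, take $z$ on the ray from the projection of $x$ through $x$. By sampling $\Sigma$ at mesh $\gamma^2$, we can therefore compute $\operatorname{dist}(x,K)$ from the code within $C\gamma^2$.

Let $P$ be the convex hull of the points of $\gamma^2\mathbb Z^n\cap2\mathbb B$ whose computed distance is at most $(C+\sqrt n)\gamma^2$. Then $K\subseteq P\subseteq K+(2C+\sqrt n)\gamma^2\mathbb B$. Take $\gamma$ to be a small multiple of $\sqrt\delta$. ∎

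## 3 Convex Certificates for Tube Propagation

In this section the system is fixed. Call a pair $(X,X^+)$ of nonempty compact convex sets a *step* if $X\subseteq\mathbb X$ and $X^+\in\mathcal F_0(X)$.

**Definition 3 (Convex certificate).** A *convex certificate* is a family of steps such that the Minkowski midpoint of any two members is a step. A collection of certificates is *$\varepsilon$-complete* if, for every step with $X^+\in\mathcal F_\varepsilon(X)$, one of them contains a step $(Y,Y^+)$ with $X\subseteq Y$ and $Y^+\subseteq X^+$. Let $\mathsf K(\varepsilon)$ be the least size of such a collection.

Every choice of template and directional bounds in (2) defines a convex certificate. So does any convex program for rigid tubes, homothetic tubes, or zonotopic tubes with fixed generator directions. No limit is placed on the size of these programs. For a linear difference inclusion, all steps together form one certificate, so $\mathsf K(\varepsilon)=1$.

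**Assumption 1 (Local curvature).** There are $\bar x\in\operatorname{int}\mathbb X$, $\bar u\in\mathbb U$, $\bar\theta\in\Theta$ and $\bar c,\bar v\in\mathbb R^n$ such that $g=f(\cdot,\bar u,\bar\theta)$ has the following properties.

(i) For all $(x,c)$ near $(\bar x,\bar c)$, all $u\in\mathbb U$ and all $\theta\in\Theta$,
$$c^\top f(x,\bar u,\theta)\le c^\top g(x)\le c^\top f(x,u,\bar\theta).\tag{3}$$

(ii) The map $g$ is $C^2$ near $\bar x$, the matrix $Dg(\bar x)$ is invertible, $\bar c^\top Dg(\bar x)\bar v=0$, and $\bar c^\top D^2g(\bar x)[\bar v,\bar v]<0$.

Part (i) says that the best input and the worst parameter in direction $c$ are locally constant. Part (ii) says that $g$ bends some straight line away from $\bar c$.

**Theorem 1.** *Under Assumption 1, for all small $\varepsilon$,*
$$2^{cM}\le\mathsf K(\varepsilon)\le2^{CM}.$$

**Proof.** *Upper bound.* Let $X^+\in\mathcal F_\varepsilon(X)$. We may intersect $X^+$ with a fixed cube containing all successors enlarged by $\mathbb B$. Put $\delta=\varepsilon/(L+1)$. By Lemma 1, choose $Y=P\cap\mathbb X$, with $P\in\mathcal N_\delta$, such that $X\subseteq Y\subseteq X+\delta\mathbb B$. Giving each point of $Y$ the input of a nearby point of $X$ shows that $X^+\ominus\delta\mathbb B\in\mathcal F_0(Y)$. Choose $Y^+\in\mathcal N_\delta$ between $X^+\ominus\delta\mathbb B$ and $X^+$. Then $(Y,Y^+)$ is a step. There are at most $|\mathcal N_\delta|^2$ such steps, and each forms a certificate on its own.

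*Lower bound.* Rescale so that $\bar v$ and $\bar\nu=Dg(\bar x)^\top\bar c$ are unit vectors. For a radius $R>0$ and a unit vector $\nu$ in a spherical cap around $\bar\nu$, define
$$p=\bar x+R(\nu-\bar\nu),\qquad c=Dg(p)^{-\top}\nu,\qquad \psi(x)=c^\top\big(g(x)-g(p)\big).$$
Thus $\psi(p)=0$ and $\nabla\psi(p)=\nu$. Let $v$ be the normalized projection of $\bar v$ onto $\nu^\perp$.

By continuity, we can fix the cap, a ball $O\subseteq\mathbb X$ around $\bar x$, and $H,\kappa>0$ with the following property. For all small $R$, inequality (3) holds on $O$ for these $c$, and
$$\|\nabla^2\psi\|\le2H,\qquad v^\top\nabla^2\psi\,v\le-2\kappa\qquad\text{on }O .$$
Fix such an $R\le1/(20H)$, smaller than a quarter of the radius of $O$.

For small $h$, choose directions $\nu_1,\dots,\nu_m$ in the cap whose points $p_j$ are at least $4h$ apart. We can take $m$ of order $h^{-(n-1)}$. For $\sigma\in\{-1,1\}^m$, put
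$$q_j=p_j+\sigma_jhv_j,\qquad X_\sigma=\operatorname{conv}\{q_1,\dots,q_m\}.$$
We claim that
$$\psi_j\le-\kappa h^2\quad\text{on }X_\sigma,\qquad j=1,\dots,m.\tag{4}$$

Taylor's formula gives $\psi_j(q_j)\le-\kappa h^2$, and also $\psi_j(x)\le\psi_j(q_j)+Q(x)$ with
$$Q(x)=\nabla\psi_j(q_j)^\top(x-q_j)+H|x-q_j|^2 .$$
Since $Q$ is convex and $Q(q_j)=0$, it suffices to show $Q(q_i)\le0$ for $i\ne j$. Let $\Delta=|p_i-p_j|\ge4h$. The points lie on a sphere of radius $R$, so $\nu_j^\top(p_i-p_j)=-\Delta^2/(2R)$ and $|\nu_j^\top v_i|\le\Delta/R$. Hence $\nu_j^\top(q_i-q_j)\le-\Delta^2/(4R)$. Moreover $|q_i-q_j|\le2\Delta$ and $|\nabla\psi_j(q_j)-\nu_j|\le2Hh$. Therefore
$$Q(q_i)\le-\frac{\Delta^2}{4R}+5H\Delta^2\le0,$$
which proves (4).

Let $X_\sigma^+=\operatorname{conv}f(X_\sigma,\bar u,\Theta)+\mathbb W+\varepsilon\mathbb B$, so that $X_\sigma^+\in\mathcal F_\varepsilon(X_\sigma)$. The vectors $c_j$ are bounded, so we can choose $h$ as a constant multiple of $\sqrt\varepsilon$ with $\kappa h^2>\varepsilon\|c_j\|_1$ for all $j$. By (3) and (4),
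$$c_j^\top x<c_j^\top g(p_j)+\omega(c_j)\qquad\text{for all }x\in X_\sigma^+\text{ and all }\sigma,j.\tag{5}$$

Suppose one certificate contains steps that serve two sign vectors $\sigma\ne\tau$, and choose $j$ with $\sigma_j\ne\tau_j$. The midpoint $(Y,Y^+)$ of these steps has $p_j\in Y$, and every point of $Y^+$ satisfies the inequality in (5). By (3), however, every input at $p_j$ has a successor $x$ with $c_j^\top x\ge c_j^\top g(p_j)+\omega(c_j)$. So $(Y,Y^+)$ is not a step, a contradiction. Thus $\mathsf K(\varepsilon)\ge2^m$, and $m$ is of order $M$. ∎

The upper bound comes from a plain table of steps. Up to the constant in the exponent, convex programs of unlimited size therefore do no better than enumeration. The lower bound also covers mixed-integer convex formulations whose sections are Minkowski-affine in the variables. With $k$ integer variables, the $2^k$ parity classes are convex certificates, as in [12], so $\varepsilon$-completeness requires $k\ge cM$.

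For constant input matrices, the assumption excludes almost nothing.

**Corollary 1.** *Let $f=g(x)+Bu$, where $g$ is $C^2$ with invertible Jacobian on $\operatorname{int}\mathbb X\neq\emptyset$. Then either $g$ maps every segment in $\operatorname{int}\mathbb X$ to a segment, or the conclusion of Theorem 1 holds.*

**Proof.** If $D^2g(x)[v,v]$ is always parallel to $Dg(x)v$, the images of segments have zero curvature. Otherwise, part (ii) of Assumption 1 holds for some $\bar x,\bar c,\bar v$. It persists under small changes of $\bar c$ if $\bar v$ is adjusted by projection. We may thus take $\bar c$ in the interior of the normal cone of a vertex of $-B\mathbb U$, which gives part (i). ∎

## 4 Complexity of Convex Tube Synthesis

Theorem 1 concerns one way of parameterizing sets. We now give bounds that hold for every algorithm and every parameterization.

### 4.1 Upper Bounds

**Proposition 1.**

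*(i) If convexity is dropped from Definition 2, both problems are solvable in polynomial time. If an $\varepsilon$-tube exists, there is a $0$-tube of horizon $O(\varepsilon^{-n})$.*

*(ii) Convex Tube is in PSPACE and Convex Invariance is in NP. Both are solvable in time $2^{O(M)}$ times a polynomial in the input length. If a convex $\varepsilon$-tube exists, there is a convex $\varepsilon/2$-tube of horizon $2^{O(M)}$.*

**Proof.** The table defines a map $\hat f$, constant on grid cells, that is within $\varepsilon/4$ of $f$. Let $P$ and $P^+$ be finite unions of polytopes. *Accept* $(P,P^+)$ if every $x\in P$ has an input with $\hat f(x,u,\Theta)+\mathbb W+(\varepsilon/4)\mathbb B\subseteq P^+$. In fixed dimension this test takes polynomial time. It accepts if $P^+\in\mathcal F_{\varepsilon/2}(P)$, and acceptance implies $P^+\in\mathcal F_0(P)$.

Given an $\varepsilon$-tube, put $P_0=\{x_0\}$ and, for $k\ge1$, take any compact sets with
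$$X_k\ominus(\varepsilon/2)\mathbb B\subseteq P_k\subseteq X_k .$$
These form an $\varepsilon/2$-tube. The same replacement, with $x_0$ added, turns an $\varepsilon$-RCI set containing $x_0$ into an $\varepsilon/2$-RCI set.

(i) This is the usual gridding argument [15,17]. The $P_k$ can be chosen as unions of grid cubes of side $\varepsilon/2$. Start from $\Omega$ and repeatedly add every cube in $\mathbb X$ that is accepted against the current union. After $O(\varepsilon^{-n})$ rounds the union is stable and, by backward induction, contains all $P_k$ with $k\ge1$. Finally test $\{x_0\}$ against it. If it is accepted, the successive unions in reverse order give a $0$-tube. For invariance, start from all cubes in $\mathbb X$, repeatedly delete those that are not accepted, and then test $\{x_0\}$.

(ii) By Lemma 1, the $P_k$ can be chosen in $\mathcal N_{\varepsilon/2}$. Cutting out the part between two equal sections gives the bound on the horizon. Consider the graph whose nodes are $\{x_0\}$ and the members of $\mathcal N_{\varepsilon/2}$ inside $\mathbb X$, and whose arcs are the accepted pairs. Convex Tube reduces to reachability in this graph, whose nodes have names of $O(M)$ bits. This takes time $2^{O(M)}$ or, by Savitch's theorem [16], polynomial space. For invariance, guess $P\in\mathcal N_{\varepsilon/2}$ inside $\mathbb X$ and test $\operatorname{conv}(P\cup\{x_0\})$ against itself. ∎

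### 4.2 A Token Game

A *game* has a finite set $V$ of positions, split into pairs of *partners*, and an initial position $v_0$. Each position has a list of *moves*, which are subsets of $V$ with at most two elements.

A *configuration* is a subset of $V$ that contains no two partners. For configurations, write $S\to S'$ if every $v\in S$ has a move contained in $S'$. A *play* of length $N$ is a sequence $S_0\to\dots\to S_N=\emptyset$ with $v_0\in S_0$. A configuration is *stationary* if $v_0\in S$ and $S\to S$.

Let $I(s')$, $\Psi(s,s')$ and $G(s)$ be formulas in conjunctive normal form over Boolean vectors $s,s'$, of total length $m$. A *run* of length $\ell$ is a sequence $s^0,\dots,s^\ell$ that satisfies $I(s^0)$, $G(s^\ell)$, and $\Psi(s^k,s^{k+1})$ for $k<\ell$.

**Lemma 2.** *From $I,\Psi,G$ one can construct in polynomial time a game with $O(m)$ positions and an integer $D=O(\log m)$ with these properties.*

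*(i) A run of length $\ell$ gives a play of length $\ell+D+3$, and a play of length $N$ gives a run of length at most $N-D-3$.*

*(ii) Every move is a configuration. If the restriction on partners is ignored, there is always a play of length $D+3$.*

**Proof.** Add the clauses $s_i'\vee\neg s_i'$ to $I$ and $\Psi$, and one tautology to $G$. The positions and their moves are as follows.

- Each literal is a position, partnered with its negation. A primed literal has one move, to the corresponding unprimed literal. An unprimed literal has the empty move.
- Each clause has one move $\{\lambda\}$ for each of its literals $\lambda$.
- The clauses of each formula are the leaves of a tree, all at the same depth $D-1$. An inner node has one move, consisting of its one or two children. Grouping nodes in pairs, level by level, uses $O(m)$ nodes. Call the roots $\rho_I,\rho_\Psi,\rho_G$.
- A clock $\chi$ has the two moves $\{\chi,\rho_\Psi\}$ and $\{\rho_G\}$. The initial position has the move $\{\chi,\rho_I\}$.

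Positions other than literals receive dummy partners without moves.

Consider a play. If a root lies in $S_k$, then $S_{k+D}$ contains a literal of each clause of its formula. The clock lies in $S_1$ and must eventually take its second move. Suppose it takes the first move $\ell$ times before that. Then $\rho_I\in S_1$, $\rho_\Psi\in S_2,\dots,S_{\ell+1}$, and $\rho_G\in S_{\ell+2}$.

For $0\le k\le\ell$, the added clauses force $S_{k+1+D}$ to contain exactly one literal from each primed pair. This defines an assignment $s^k$. The unprimed literals in $S_{k+2+D}$ are then exactly those true in $s^k$. Hence $s^0,\dots,s^\ell$ is a run, and $N\ge\ell+D+3$.

Conversely, given a run, follow this schedule and move each clause to a true literal. No partners ever meet. For (ii), stop the clock at once and move the clauses arbitrarily. ∎

### 4.3 A Polynomial System That Plays the Game

Let $d=n-1$, write $x=(\xi,t)\in\mathbb R^d\times\mathbb R$, and let $r(x)=t-|\xi|^2$ be the height above the paraboloid. For a convex combination $x=\sum_i\lambda_ix_i$,
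$$r(x)=\sum_i\lambda_i\big(r(x_i)+|\xi_i-\xi|^2\big).\tag{6}$$

The input is $u=(z,a,b,\zeta)\in\mathbb R^d\times\mathbb R^n\times\mathbb R^n\times\mathbb R$. With $T=10d$, define
$$\begin{aligned}\varphi(x,u)&=2|\xi-z|^2+\zeta-2|(z,a,b)|^2-r(x),\\ f(x,u,\theta)&=\theta_1a+\theta_2b+(1-\theta_1-\theta_2)\big(T+\tfrac12\varphi(x,u)\big)e_n ,\end{aligned}\tag{7}$$
and
$$\begin{gathered}\mathbb X=[-1,4]^d\times[-1,T],\qquad\Omega=[-1,1]^d\times[-1,T],\\ \Theta=\{\theta\ge0\mid\theta_1+\theta_2\le1\},\qquad\mathbb W=\{0\}.\end{gathered}$$
These data depend only on $n$. The three vertices of $\Theta$ show that an input which keeps the state in $\mathbb X$ satisfies $\varphi(x,u)\le0$, and that $a$ and $b$ are among its successors.

The game is encoded in $\mathbb U$. Suppose it has at most $R^d$ pairs, and set
$$h=\frac1{7dR},\qquad\eta=\frac{h^2}{100},\qquad\varepsilon=\frac\eta{31d}.$$
Then $M(\varepsilon)$ is a constant multiple of $R^d$. Divide $[2,3]^d$ into $R^d$ cubes of side $7dh$, and give each pair its own cube. Place the two partners at the center of that cube, shifted by $\pm he_1$. Let $\xi_v$ be the location of $v$, let $p_v=(\xi_v,|\xi_v|^2)$, and take $x_0=p_{v_0}$. Positions that are not partners are at least $\Lambda=5dh$ apart, and at least this far from the origin.

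A *rule* is a tuple $(z,a,b,o)$, identified with the input $(z,a,b,\,2|(z,a,b)|^2+o)$. Let $\mathbb U$ be the convex hull of the following rules.

- *Game rules.* For each move $A$ of each $v$, take $z=\xi_v$ and $o=-\eta$. Let $a,b$ be the points $p_{v'}$, $v'\in A$, completed by the origin if $|A|<2$.
- *Idle rules.* For each $z\in h\mathbb Z^d\cap[-1,4]^d$, take $a=b=0$ and $o=2h^2$.
- *The terminal rule.* Take $z=0$, $a=b=0$ and $o=-5d$.

If $u$ is a convex combination of rules with weights $\lambda_i$, expanding the squares gives
$$\varphi(x,u)=\sum_i\lambda_im_i-r(x),\qquad m_i=o_i+2|\xi-z_i|^2+2|a_i-a|^2+2|b_i-b|^2 .\tag{8}$$
To a configuration $S$ associate the polytope
$$X[S]=\operatorname{conv}\big(\{0,(T-\varepsilon)e_n\}\cup\{p_v\mid v\in S\}\big)+\varepsilon\mathbb B\subseteq\mathbb X .$$

**Lemma 3.** *Let $S$ be a configuration, and choose a move $A_v$ for each $v\in S$. Every $x\in X[S]$ has an input with $f(x,u,\Theta)+\varepsilon\mathbb B\subseteq X[A]$, where $A=\emptyset$ or $A=A_v$ for some $v\in S$. Moreover, $X[\emptyset]\subseteq\Omega$ and $\Omega$ is $\varepsilon$-RCI.*

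**Proof.** Every rule has $\varphi\ge-5d-T\ge-2T$ on $\mathbb X$. If also $\varphi\le-2\varepsilon$, its successors lie in $\operatorname{conv}\{0,(T-\varepsilon)e_n,a,b\}$. It therefore suffices to find a rule with $\varphi(x,u)\le-2\varepsilon$ among the idle rules, the terminal rule and the rules of the $A_v$. On $\Omega$, the terminal rule gives $\varphi\le-5d+3d+1\le-1$.

Let $\bar x=(\bar\xi,\bar t)$ be a point of the convex hull in the definition of $X[S]$ with $x\in\bar x+\varepsilon\mathbb B$. Then $\bar\xi=\sum_i\lambda_i\xi_i$, where the $\xi_i$ range over $\{0\}\cup\{\xi_v\mid v\in S\}$. By (6), $r(\bar x)\ge\sum_i\lambda_i|\xi_i-\bar\xi|^2$. Let $\xi_*$ be the point $\xi_i$ nearest to $\bar\xi$, at distance $e$. Then $r(\bar x)\ge e^2$. Since the $\xi_i$ are $\Lambda$-separated, also
$$r(\bar x)\ge\sum_i\lambda_i|\xi_i-\xi_*|^2-e^2\ge\Lambda e-e^2 .$$

If $e\le\Lambda/3$, then $r(\bar x)\ge2e^2$. Use the rule of $A_v$ if $\xi_*=\xi_v$, and the terminal rule if $\xi_*=0$. This gives $\varphi(\bar x,u)\le-\eta$. If $e>\Lambda/3$, the nearest idle rule gives
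$$\varphi(\bar x,u)\le\Big(2+\frac d2-\frac{25d^2}9\Big)h^2\le-\eta .$$
Finally, $\varphi(\cdot,u)$ is $29d$-Lipschitz on $\mathbb X$ in the maximum norm. Hence $\varphi(x,u)\le-\eta+29d\varepsilon\le-2\varepsilon$. ∎

For the converse, say that $x$ *marks* $v$ if $|\xi-\xi_v|\le h/10$ and $r(x)\le\eta$.

**Lemma 4.**

*(i) If $x$ marks $v$ and $u\in\mathbb U$ satisfies $\varphi(x,u)\le0$, then $v$ has a move whose elements are each marked by $a$ or $b$.*

*(ii) If two points mark partners, their midpoint $x$ satisfies $\varphi(x,u)>0$ for all $u\in\mathbb U$.*

**Proof.** In both parts, all coordinates of $\xi$ exceed $1.9$. The terminal rule therefore has $o+2|\xi|^2>2$.

(i) By (8), $\sum_i\lambda_im_i\le\eta$. Every rule has $o_i+2|\xi-z_i|^2\ge-\eta$, so $\sum_i\lambda_i|a_i-a|^2\le\eta$. All $a_i$ lie on the paraboloid, so (6) gives $r(a)\le\eta$. Likewise $r(b)\le\eta$.

Some rule has $m_i\le\eta$. It is neither idle nor terminal, so it is a game rule with
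$$|\xi-z_i|^2+|a_i-a|^2+|b_i-b|^2\le\eta=(h/10)^2 .$$
Thus $|z_i-\xi_v|\le h/5$, which forces $z_i=\xi_v$. The move of this rule has the required property.

(ii) By (6), $r(x)\le\eta+(1.1h)^2=1.22h^2$. The point $\xi$ is within $h/10$ of the center of the pair, hence at least $0.9h$ from every $\xi_v$. Game rules therefore have $m_i\ge1.61h^2$, and all other rules have $m_i\ge2h^2$. The claim follows from (8). ∎

**Proposition 2.** *A play of length $N$ gives a convex $\varepsilon$-tube of horizon $N$, and a convex $0$-tube of horizon $N$ gives a play of length $N$. In the same way, stationary configurations correspond to convex RCI sets containing $x_0$.*

**Proof.** Given a play, take $X_k=X[S_k]$ and apply Lemma 3. Given a convex $0$-tube, let $S_k$ be the set of positions marked by points of $X_k$. Then $v_0\in S_0$, and $S_N=\emptyset$ because $X_N\subseteq\Omega$. For $k<N$, every point of $X_k$ has an input with $\varphi\le0$ and $a,b\in X_{k+1}$. By convexity and Lemma 4(ii), $S_k$ is a configuration. By Lemma 4(i), $S_k\to S_{k+1}$. For RCI sets, apply the same arguments to constant sequences. ∎

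### 4.4 Lower Bounds

The exponential time hypothesis (ETH) implies that 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ [9].

**Theorem 2.** *Fix $n\ge2$. The following statements hold already for the polynomial system (7), in which only $\mathbb U$, $x_0$ and $\varepsilon$ vary.*

*(i) Convex Tube is PSPACE-complete, and Convex Invariance is NP-complete.*

*(ii) Under ETH, neither problem is solvable in time $2^{o(M)}$ times a polynomial in the input length. For Convex Tube this remains true when the horizon is limited to $O(\log(1/\varepsilon))$.*

*(iii) For every small $\varepsilon$ there is an instance that has both a convex $\varepsilon$-tube and a nonconvex $\varepsilon$-tube of horizon $O(\log(1/\varepsilon))$, while every convex $0$-tube has horizon at least $2^{cM}$.*

**Proof.** Membership in PSPACE and NP is Proposition 1. Formulas of length $m$ give, through Lemma 2 and Proposition 2, an instance of polynomial size with $M$ of order $m$.

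Deciding whether a run exists is PSPACE-hard. Indeed, $s$ can encode a configuration of a polynomial-space Turing machine together with auxiliary variables, and $\Psi$ can encode one transition [16]. This proves (i) for tubes.

Next let $I$ be a 3-SAT formula, and let $\Psi$ and $G$ be tautologies. If $I$ is satisfiable there is a play of length $O(\log m)$, and otherwise there is no play. This proves (ii) for tubes.

For invariance, keep only the tree of $I$, its clauses and its literals. Give the literals the empty move and set $v_0=\rho_I$. A stationary configuration exists exactly when $I$ is satisfiable. This proves the remaining parts of (i) and (ii).

For (iii), take the largest $R$ whose margin in Section 4.3 is at least $\varepsilon$. A $k$-bit counter that starts at $0$ and ends at $2^k-1$ is described by formulas of length $O(k)$, using carry bits as auxiliary variables. We may thus take $k$ proportional to $R^d$, and hence to $M$. A run exists, and every run has length at least $2^k-1$. This gives both statements on convex tubes.

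For the nonconvex tube, take the short play of Lemma 2(ii), which ignores partners. Put $X_0=\{x_0\}$. Let $X_{j+1}$ be the union of the sets $X[A]$ over all moves $A$ used at time $j$. Each such $A$ is a configuration and $X[\emptyset]\subseteq X[A]$, so Lemma 3 gives $X_{j+1}\in\mathcal F_\varepsilon(X_j)$. The last section is $X[\emptyset]\subseteq\Omega$, and the horizon is $D+3=O(\log(1/\varepsilon))$. ∎

The last construction applies to every instance built from Lemma 2. In all of them, a feedback law steers the plant robustly to $\Omega$ in logarithmic time. The difficulty lies only in certifying this with convex sets.

**Remark 1.** Hardness of Convex Invariance needs both nonconvex dynamics and a choice of input. If $\max_\theta c^\top f(x,u,\theta)$ is convex in $(x,u)$ for all $c$, convex hulls preserve tubes, and Proposition 1(i) solves both problems. If there is no input, start from $\{x_0\}$, repeatedly add the grid cubes of side $\varepsilon/2$ that meet $\hat f(P,\Theta)+\mathbb W+(\varepsilon/4)\mathbb B$, where $P$ is the current set, and take the convex hull. The iterates stay inside every convex $\varepsilon$-RCI set containing $x_0$. They stabilize or leave $\mathbb X$ within $O(\varepsilon^{-n})$ rounds.

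### 4.5 Offline Controller Design

System (7) is quadratic in the input, and its input set has many vertices. Neither feature is needed for NP-hardness.

Call a *design* a choice of template and convex directional bounds for which (2) has a solution with $y^+=y$. Finding a design is the offline task that precedes the controller of [1].

**Theorem 3.** *Consider planar single-input systems with $f$ affine in $u$, affine in $\theta$, and bounded in $C^2$ by a fixed constant. Let $\mathbb X$ and $\mathbb U$ be suitable fixed boxes, $\Theta$ a suitable fixed simplex, and $\mathbb W=\varepsilon\mathbb B$. It is NP-hard to distinguish the following two cases:*

*(a) a design exists;*

*(b) there is no nonempty convex $0$-RCI set, even if $\mathbb W$ is replaced by $\{0\}$.*

The proof is in Appendix A. Unless P = NP, no polynomial-time procedure can find a design whenever one exists. This remains so if the procedure may return any convex RCI set instead, with any feedback law.

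## 5 Example

The Duffing oscillator of [1, §5] is
$$f(x,u,\theta)=x+0.2\begin{bmatrix}x_2\\-0.2x_2-\theta_1x_1-0.5x_1^3+\theta_2u\end{bmatrix},$$
with $\mathbb X=[-2,0.6]\times[-2,2]$, $\mathbb U=[-1,1]$, $\Theta=[0.8,1.2]\times[0.9,1.1]$ and $\mathbb W=\{0\}\times[-0.05,0.05]$.

Take $\bar x=(0.3,0)$, $\bar c=(0,1)$, $\bar u=-1$ and $\bar\theta=(0.8,0.9)$. Inequality (3) holds whenever $x_1>0$ and $c_2>0$. The Jacobian
$$Dg(\bar x)=\begin{bmatrix}1&0.2\\-0.187&0.96\end{bmatrix}$$
is invertible. For $\bar v=(0.96,0.187)$ we have $\bar c^\top Dg(\bar x)\bar v=0$ and $\bar c^\top D^2g(\bar x)[\bar v,\bar v]=-0.18\,\bar v_1^2<0$. Hence Assumption 1 holds. The successors of $\bar x$ under $\bar u$ are interior to $\mathbb X$, so the steps used in Theorem 1 can be taken to respect the state constraints.

It follows that $K$ convex programs of the form (2) can be $\varepsilon$-complete only if $\varepsilon\ge c/\log^2(2K)$. This holds however their templates, DC decompositions and linearization points are chosen. Without the cubic term, the system is a linear difference inclusion and $\mathsf K(\varepsilon)=1$.

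## 6 Conclusions

For nonlinear systems in fixed dimension, requiring convex sections turns a polynomial-time tube problem into a PSPACE-complete one. The quantity $\varepsilon^{-(n-1)/2}$ is the exponent of the number of convex programs, of the prediction horizon and, under ETH, of the running time. The conservatism of fixed convex bounds therefore cannot be removed at polynomial cost by selecting them more carefully. A method that is both complete and polynomial must, unless P = PSPACE, allow nonconvex sections or exploit further structure of the plant.

Theorems 2 and 3 are worst-case statements, and Theorem 1 concerns Minkowski-affine parameterizations. None of them prevents convex tubes from performing well on a particular problem. Theorem 3 allows arbitrary convex directional bounds in case (a). We do not know whether it holds when they must come from linearizing a DC decomposition. We also leave open the exact exponent for control-affine synthesis, and the growth of $\mathsf K(\varepsilon)$ for nonaffine maps that preserve segments.

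## Appendix A. Hardness for Control-Affine Systems

### A.1 A Labeling Problem

There are cells $j=0,\dots,R-1$, labels $0,\dots,q-1$, and implications of the form "if cell $j$ has label $\alpha$, then cell $j'$ has label $\alpha'$". Deciding whether some labeling satisfies all implications is NP-hard for a fixed $q$, even if $j'-j$ takes at most six values.

To see this, take the Cook–Levin tableau of a fixed machine for SAT that accepts in its first square [16]. Give one cell to each entry and one to each $2\times3$ window. The labels of a window cell name, with repetitions, the legal contents of that window that agree with the input and with acceptance. Each such label implies the labels of the six entries. Number the cells row by row, alternating entries and windows, and pad with unused cells. We may assume $R\ge3q$.

### A.2 The System

Set
$$E=q^2+2,\quad K=3q,\quad H=K(K+1)E,\quad\rho=64(H+1),\quad h=\frac1{24\rho R},\quad\varepsilon=\frac{h^2}8 .$$
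Let $\mathbb X=[-1,1]\times[-1,4]$ and $\mathbb U=[0,q-1]$. For $x=(\xi,t)$ we use $r=t-\xi^2$ and the scaled coordinates $s=\xi/h$ and $\varrho=r/h^2$. Write $[\xi,r]$ for the point $(\xi,\xi^2+r)$.

Cell $j$ has a *source* at $s=c_j:=6\rho j$ and a *site* at $s=c_j+3\rho+\alpha$ for each label $\alpha$. All these are integers and correspond to $\xi\in[0,1/4]$. Implications join sites. Let $S_m$ be the set of sites $v$ that imply $v+m$. At most $6(2q-1)$ of these sets are nonempty.

Fix three $C^2$ piecewise polynomial functions:

- $\Pi:\mathbb R\to[-\frac34,\frac34]$, equal to the identity on $[-\frac12,\frac12]$;
- a nondecreasing $\sigma\le1$, with $\sigma(r)=Kr$ for $r\le1/(2K)$;
- $\phi:\mathbb R\to[0,1]$, equal to $1$ on $[-\frac18,\frac18]$ and to $0$ outside $(-\frac14,\frac14)$.

Put
$$\begin{gathered}b_*(s)=(K+1)\rho^2\Big(1-\sum_j\phi\big(\rho(s-c_j)\big)\Big),\qquad b_m(s)=\rho^2\Big(1-\sum_{v\in S_m}\phi(s-v)\Big),\\ \beta(s)=\frac\rho4\sin^2(\pi s)-E-1 .\end{gathered}$$
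Let $f=\sum_i\theta_if_i$, with $\theta$ in a simplex and the following modes $f_i$.

- *Top:* the two constants $(\pm\frac12,3)$.
- *Floor:* $[\Pi(\xi),h^2\rho^2]$.
- *Choice:* $\big[\Pi(\xi+3\rho h)+hu,\ \sigma(r-h^2\rho^2)+h^2(KE+b_*(s)-u^2)\big]$.
- *Relay,* one for each nonempty $S_m$: $\big[\Pi(\xi+hm),\ \sigma(r)+h^2(KE+b_m(s))\big]$.
- *Test:* $\big(1+\frac14(h^2\beta(s)-r),\ 3\big)$.

Modes are repeated so that their number is fixed. The choice mode is affine in $u$, because the terms in $u^2$ cancel. The functions $h^2b_*(\xi/h)$, $h^2b_m(\xi/h)$ and $h^2\beta(\xi/h)$ are bounded in $C^2$ uniformly over all instances, and hence so is $f$. Since $h^2\rho^2\le1/(2K)$, the function $\sigma$ is linear on $(-\infty,h^2\rho^2]$.

### A.3 An Invariant Set Gives a Labeling

Let $X$ be nonempty, convex and $0$-RCI for $\mathbb W=\{0\}$. By the test mode, $\varrho\ge\beta(s)$ on $X$. By the top modes, $X$ contains $[-\frac12,\frac12]\times\{3\}$. By the floor mode, it contains the point with $s=c_j$ and $\varrho=\rho^2$ for each $j$.

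Applying the choice mode to this point gives a point of $X$ with $s=c_j+3\rho+u$ and $\varrho\le KE$. Let $e$ be the distance from $u$ to the nearest integer $\alpha_j$. Then
$$\rho e^2\le\frac\rho4\sin^2(\pi s)\le KE+E+1\le H+1,$$
so $e\le1/8$. Give cell $j$ the label $\alpha_j$.

Suppose the chosen site of cell $j$ implies a site $v'$ that is not chosen in its own cell. The relay mode gives a point of $X$ within $1/8$ of $v'$, with $\varrho\le K^2E+KE=H$. The set $X$ also contains a point with $\varrho\le KE$ within $1/8$ of the chosen site of that cell. By (6), the segment between these two points contains a point with half-integer $s$ and
$$\varrho\le H+q^2/4<\rho/4-E-1=\beta(s).$$
This is a contradiction, so the labeling satisfies all implications.

### A.4 A Labeling Gives a Design

Let $(\alpha_j)$ satisfy all implications, and let $V$ be the set of chosen sites. Put
$$\tau(e)=\rho^2-\max(\rho-e,0)^2,\qquad\Gamma(s)=\tau(\operatorname{dist}(s,V)),\qquad X=\{x\in\mathbb X\mid\varrho\ge\Gamma(s)-E\}.$$
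Note that $\rho\min(e,\rho)\le\tau(e)\le\min(2\rho e,\rho^2)$.

The set $X$ is convex. Indeed, $s^2+\Gamma(s)$ equals an affine function plus $2\rho|s-v|$ within distance $\rho$ of each $v\in V$, and it equals $s^2+\rho^2$ elsewhere. The chosen sites are more than $2\rho$ apart, and the derivatives agree at the junctions.

For $x\in X$ let $\mu(x)=\alpha_j$, where $c_j$ is a source nearest to $s$. Let $Z=\operatorname{conv}\{(x,\mu(x))\mid x\in X\}$. We claim that
$$f_i(x,u)+2\varepsilon\mathbb B\subseteq X\qquad\text{for all }(x,u)\in Z\text{ and all modes }i.\tag{9}$$

The function $r-h^2\Gamma(\xi/h)$ is $4$-Lipschitz on $\mathbb X$ in the maximum norm. It therefore suffices to show that the successor is at least $h^2/4$ from the boundary of $\mathbb X$ and satisfies
$$\varrho^+\ge\Gamma(s^+)-E+1.\tag{10}$$
Both facts are clear for the top modes. For the floor, choice and relay modes, (10) and the definitions give $|\xi^+|\le7/8$ and $-1/2\le t^+\le3$, so only (10) needs proof. For the floor mode it is immediate.

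*Test.* We have $\Gamma(s)\ge\rho\operatorname{dist}(s,\mathbb Z)\ge\frac\rho4\sin^2(\pi s)$, so $\varrho\ge\beta(s)+1$. Hence $-\frac14\le\xi^+\le1-h^2/4$, and $r^+\ge2$.

*Relay.* Monotonicity of $\sigma$ gives $\varrho^+\ge K\Gamma(s)+b_m(s)$. If $b_m(s)=\rho^2$, then (10) holds. Otherwise $|s-v|<1/4$ for some $v\in S_m$, and $s^+=s+m$. If $v\in V$, then $v+m\in V$ and $\Gamma(s^+)\le\Gamma(s)$. If $v\notin V$, then $\Gamma(s)\ge3\rho/4$ and $\Gamma(s^+)\le2\rho q\le K\Gamma(s)$. In both cases (10) follows.

*Choice.* If $b_*(s)=(K+1)\rho^2$, then $\varrho\ge-E$ gives $\varrho^+\ge\rho^2-q^2$, and (10) holds. Otherwise $|s-c_j|<1/(4\rho)$ for some $j$. Write $(x,u)=\sum_i\lambda_i(x_i,\mu(x_i))$. By (6),
$$\varrho=\sum_i\lambda_i\big(\varrho_i+(s_i-s)^2\big).$$
Each bracket is at least $\rho^2-E$. Indeed, either $\Gamma(s_i)=\rho^2$, or $s_i$ is within $\rho$ of a site, in which case $|s_i-s|\ge\rho$. If $\mu(x_i)\ne\alpha_j$, then $|s_i-s|\ge2\rho$, and the bracket is at least $\rho^2-E+2\rho q$.

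Let $\bar\lambda$ be the total weight of the indices with $\mu(x_i)\ne\alpha_j$. Then $|u-\alpha_j|\le q\bar\lambda$ and $\varrho\ge\rho^2-E+2\rho q\bar\lambda$. It follows that
$$\varrho^+\ge2\rho q\bar\lambda-q^2,\qquad\Gamma(s^+)\le2\rho\Big(\frac1{4\rho}+q\bar\lambda\Big)=\frac12+2\rho q\bar\lambda .$$
Since $E=q^2+2$, this gives (10) and completes the proof of (9).

Choose a polygon $P=\{x\mid Fx\le y\}$ with $X\ominus\varepsilon\mathbb B\subseteq P\subseteq X$. Use its configuration as the template, and assign the input $\mu(x)$ to each vertex $x$. Let $Z_P\subseteq Z$ be the convex hull of the vertex–input pairs. By (9), $F_lf\le y_l-\omega(F_l^\top)$ on $Z_P\times\Theta$. If $L_l$ is a Lipschitz constant of $F_lf$, then
$$\widetilde f_l(x,u,\theta)=y_l-\omega(F_l^\top)+L_l\operatorname{dist}\big((x,u),Z_P\big)$$
is a convex directional bound, and it satisfies (2) with $y^+=y$.

Thus a solvable labeling problem gives case (a) of Theorem 3. By Section A.3, an unsolvable one gives case (b). Since $1/\varepsilon$ is polynomial in $R$, the reduction runs in polynomial time. ∎
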